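# Single-Image Generalization in Bilevel Learning of Local Shift-Invariant Convex Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel learning fits convolutional regularizers with thousands of weights to a few images. We prove generalization bounds that need no bound on the weights, no smoothness and no constraint qualification. They require convex regularizers and circular convolutions. For denoising, and for any square-integrable image model that is a factor of an i.i.d. field, the training error on one $L\times L$ image converges almost surely to the large-image risk. The convergence is uniform over all regularizers with a given receptive field and a given number of auxiliary channels.

We obtain rates when the images are generated from white noise by a Lipschitz map of finite range. With $n$ images, $p$ weights and $J$ fixed semialgebraic activations per pixel, the generalization gap is $O(\sqrt{(p+J)/(nL^2)})$ for all weights with bounded training error. Passing to any larger image size changes the risk by $O(L^{-1/2})$. Both rates hold, and are sharp, up to logarithms. The first extends to linear inverse problems, with the Lipschitz constant of the learned reconstruction as a factor. With zero padding, in contrast, a fixed convex architecture with two weights can store any binary image.

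## 1 Introduction

A variational method recovers an image from data $u$ by solving

$$
\hat x(u)=\arg\min_x\ \tfrac12\|Ax-u\|^2+\tfrac\mu2\|x\|^2+R(x), \tag{1}
$$

where $A$ is the forward operator and $R$ is a regularizer. By *denoising* we mean the case $A=I$, $\mu=0$.

Classical choices of $R$ include total variation (TV) [2]. Learned choices include Fields of Experts [3], input-convex neural networks (ICNNs) [4] and learned discretizations of TV [5]; see [6] for a comparison. Given pairs $(x_l^*,u_l)$ of images with $N$ pixels and their data, bilevel learning [7] selects the weights $\theta$ of $R_\theta$ by solving

$$
\min_\theta\ \widehat{\mathcal E}(\theta),\qquad \widehat{\mathcal E}(\theta)^2=\frac1{nN}\sum_{l=1}^n\|\hat x_\theta(u_l)-x_l^*\|^2. \tag{2}
$$

Bogensperger, Ehrhardt, Pock, Salehi and Wong [1] control the errors that inexact lower-level solves cause in this optimization. In their experiments, a TV discretization is learned from 32 images, and an ICNN with 2000 weights from 25 images. Both lower-level problems contain auxiliary variables and hard constraints, and the second uses a very small $\mu$, such as $10^{-8}$. We ask what a small value of (2) implies about new images in such a setting.

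One line of work bounds the generalization gap in terms of the number of images. It treats a scalar regularization parameter [8], or compact parameter sets on which the reconstruction depends in a Hölder fashion [9, 10]. Pseudo-dimension bounds avoid continuity, but grow with the dimension of the unknown [11]. These bounds do not make the gap small for $n=1$. Moreover, under hard constraints $\hat x_\theta$ need not be continuous in $\theta$.

Learning from one long signal is classical for ridge parameters [12] and for sliding-window denoisers [13]. Transfer from small windows to large ones is known for feedforward convolutional networks [14]. A variational reconstruction, however, depends on the whole image. This dependence decays exponentially under uniform regularity conditions [15], and homogenization theory quantifies finite-size effects for uniformly convex energies [16]. The constants in these results deteriorate with the conditioning of the problem, which training is free to change.

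In this paper, convexity and shift invariance take the place of conditioning. We use two arguments. First, a block of pixels interacts with its surroundings through a number of real variables proportional to its perimeter. We show that the means of these variables can be decoupled from the data in the block at a small transport cost, whatever their magnitude. This builds on Marton's transportation method [17] and on an energy comparison for stationary fields of the kind used by Funaki and Spohn [18]. Second, the lower-level problem can be rescaled so that it tolerates rounding. Such rescalings are due to Rothvoß [19] and to Briët, Dadush and Pokutta [20] for extended formulations. We show that one rescaling serves all pixels.

Our contributions, for convex regularizers with circular convolutions, are the following.

- We show that patch statistics determine the denoising error when they are close to a law satisfying Talagrand's inequality. The bound involves the regularizer only through its receptive field and number of channels (Theorem 1).
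- For square-integrable factors of i.i.d. fields, we deduce that one large image suffices for learning over the whole class with these two numbers fixed (Theorem 2). This class contains convolutional ICNNs of any width and depth with the given receptive field.
- For a fixed architecture with, for instance, semialgebraic activations, we show that each weight carries logarithmically many bits, whatever its size (Theorem 3). Under Talagrand's inequality, every pixel then counts as a sample, up to the Lipschitz constant of the reconstruction (Theorem 4).
- We show that the rates are sharp up to logarithms, and that neither convexity nor the boundary condition can be dropped (Section 5).

### 1.1 Notation

Images are defined on $\mathbb T_L=(\mathbb Z/L\mathbb Z)^2$, with $N=L^2$, and are identified with periodic fields on $\mathbb Z^2$. We put $Q_s=\{0,\dots,s-1\}^2$ and write $w_{i+Q_s}$ for the patch of a field $w$ at pixel $i$. The Euclidean norm is $\|\cdot\|$, its restriction to a patch is $\|\cdot\|_{Q_s}$, and $\mathbb B$ is the unit ball. The quadratic Wasserstein distance is $W_2$, and $\mathrm{KL}$ is the relative entropy. Unless stated otherwise, $C$ is a numerical constant that may change between occurrences.

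## 2 Regularizers and Image Models

### 2.1 Problem Setting

We consider fields $w=(x,z)$ with $c$ channels. The first channel is the image, and the others are auxiliary variables.

**Definition 1.** A *potential of type $(c,r)$* is a proper, lower semicontinuous, convex function $h:(\mathbb R^c)^{Q_r}\to\mathbb R\cup\{+\infty\}$ such that the infimum of $\frac12x^2+h(w)$ over constant patches $w=(x,z)$ is finite. On each torus it generates

$$
H(w)=\sum_{i\in\mathbb T_L}h(w_{i+Q_r}),\qquad R_h=\operatorname{cl}\Big(x\mapsto\inf_zH(x,z)\Big), \tag{3}
$$

where $\operatorname{cl}$ denotes the lower semicontinuous hull.

Averaging $w$ over all shifts does not increase $\frac12\|x\|^2+H(w)$. This function therefore has a finite infimum on every torus, and $R_h$ is proper. The denoiser $\hat x_h=\operatorname{prox}_{R_h}$ is 1-Lipschitz and commutes with shifts.

Let $v=(x^*,u)$ be a square-integrable random pair of images on a torus. Its error is

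$$
\mathcal E_h(v)=\Big(\tfrac1N\,\mathbb E\|\hat x_h(u)-x^*\|^2\Big)^{1/2}. \tag{4}
$$

Its *patch law* $P_s(v)$ is the law of $v_{I+Q_s}$, where $I$ is a uniformly distributed pixel independent of $v$. If $v$ is deterministic, (4) is a training error and $P_s(v)$ is an empirical distribution of patches.

### 2.2 Image Models

**Definition 2.** A law $\pi$ on $\mathbb R^d$ is *$\kappa$-regular* if, for all laws $\nu$,

$$
W_2(\nu,\pi)^2\le2\kappa^2\,\mathrm{KL}(\nu\,\|\,\pi). \tag{5}
$$

By Talagrand's inequality [21], every $\kappa$-Lipschitz image of a standard Gaussian is $\kappa$-regular. We use two further standard facts [22]. Products of $\kappa$-regular laws are $\kappa$-regular. Under a $\kappa$-regular law, every 1-Lipschitz function $f$ satisfies

$$
\operatorname{Var}f\le\kappa^2,\qquad \mathbb P(f-\mathbb Ef>t)\le e^{-t^2/(2\kappa^2)}\quad(t\ge0). \tag{6}
$$

Consistency will hold for a much larger class of models.

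**Assumption 1.** The field $v=(x^*,u)$ on $\mathbb Z^2$ has the form $v_i=G_\infty((\eta_{i+j})_{j\in\mathbb Z^2})$, where the $\eta_j$ are independent standard Gaussian vectors, $G_\infty$ is measurable, and $\mathbb E\|v_0\|^2<\infty$.

Such a field is called a factor of an i.i.d. field. Examples are Gaussian textures with a spectral density and dead-leaves images with bounded gray values, corrupted by i.i.d. noise of finite variance.

A *$(\kappa,\rho,\delta)$-approximation* of $v$ is a function $G$ of $(\eta_j)_{\|j\|_\infty\le\rho}$ with two properties:

- $\mathbb E\|v_0-G\|^2\le\delta^2$;
- applying $G$ at every pixel defines a $\kappa$-Lipschitz map on each torus of side at least $2\rho+1$.

**Remark 1.** An approximation exists for every $\delta>0$. Indeed, Lipschitz functions of finitely many $\eta_j$ are dense in $L^2$, and we may take $\kappa=(2\rho+1)\operatorname{Lip}(G)$.

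## 3 Learning from Patch Statistics

This section concerns denoising.

### 3.1 Balanced Resampling and Comparison of Errors

The following lemma makes the conditional means of $m$ functions constant. Its cost does not depend on their size or regularity.

**Lemma 1.** *Let $\omega$ be a random vector with law $P$. Suppose that $V(\omega)\in\mathbb R^d$ has a $\kappa$-regular law $\pi$ and that $b(\omega)\in\mathbb R^m$ is integrable. Then there is a pair $(\omega',V')$ such that $V'\sim\pi$, the law of $\omega'$ is at most $2P$, and*

$$
\mathbb E[b(\omega')\mid V']=\mathbb E\,b(\omega),\qquad \mathbb E\|V(\omega')-V'\|^2\le C\kappa^2m\log(2md).
$$

*Proof.* We may center the components of $b$ and replace them by any basis of their span in $L^1(P)$. If the span is trivial, take $\omega'=\omega$ and $V'=V(\omega)$. Otherwise, Auerbach's lemma and the Hahn–Banach theorem give a basis and functions $\varphi_j$ with

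$$
\mathbb Eb_j=0,\qquad\mathbb E|b_j|=1,\qquad|\varphi_j|\le1,\qquad\mathbb E[\varphi_jb_l]=1_{\{j=l\}}.
$$

Put $\beta_j=\lfloor2md\,b_j\rfloor$. Since $\beta_j$ is an integer with $\mathbb E|\beta_j|\le2md+1$, its Shannon entropy is at most $C\log(2md)$. The entropy of $\beta=(\beta_j)_j$ is thus at most $Cm\log(2md)$.

Given $\beta=l$, the law of $V$ has density at most $1/P(\beta=l)$ with respect to $\pi$. By (5), it can be coupled with $V'\sim\pi$ at quadratic cost at most $2\kappa^2\log(1/P(\beta=l))$. Doing this for every $l$ gives a vector $V'\sim\pi$, independent of $\beta$, with

$$
\mathbb E\|V(\omega)-V'\|^2\le C\kappa^2m\log(2md).
$$

The remainder $b_j-\beta_j/(2md)$ lies in $[0,1/(2md))$. Hence $e_j=\mathbb E[b_j(\omega)\mid V']$ satisfies $|e_j|\le1/(2md)$.

It remains to remove this bias. Given $V'$, the function

$$
\psi=1-(d-1)\sum_je_j(\varphi_j-\mathbb E\varphi_j)
$$

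takes values in $[0,2]$ and satisfies $\int\psi\,dP=1$ and $\int b_j\psi\,dP=-(d-1)e_j$. Using an independent coin, set $\omega'=\omega$ with probability $1-1/d$, and otherwise draw $\omega'$ from $\psi P$. Then $\mathbb E[b(\omega')\mid V']=0$, and the law of $\omega'$ is at most $2P$.

By (6), two independent samples of $\pi$ have mean squared distance at most $2d\kappa^2$. The correction therefore adds at most $\frac1d\cdot2\cdot2d\kappa^2=4\kappa^2$ to the cost. ∎

**Theorem 1.** *Let $s\ge2cr$, and let $\pi$ be a $\kappa$-regular law on $(\mathbb R^2)^{Q_s}$. Let $v^1,v^2$ be square-integrable random pairs on tori of arbitrary sizes, and put $\delta_l=W_2(P_s(v^l),\pi)/s$. Then every potential $h$ of type $(c,r)$ satisfies*

$$
|\mathcal E_h(v^1)-\mathcal E_h(v^2)|\le\sqrt2\,(\delta_1+\delta_2)+C\kappa\sqrt{\frac{cr\log s}{s}}. \tag{7}
$$

*Proof. Step 1: smoothing.* Replace $h$ by its Moreau envelope with parameter $\gamma$, plus $\frac\varepsilon2\|z_0\|^2$, where $z_0$ denotes the auxiliary channels at the first pixel of the patch. The type is unchanged.

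As $\gamma\downarrow0$, the lower-level objectives increase to $\frac12\|x-u\|^2+H(w)+\frac\varepsilon2\|z\|^2$. They are uniformly strongly convex, so their minimizers converge [23, Proposition 7.4 and Theorem 7.33]. As $\varepsilon\downarrow0$, the resulting minimizers form a minimizing sequence for $\frac12\|x-u\|^2+H(w)$. By strong convexity in $x$, their image components converge to $\hat x_h(u)$.

All these denoisers are 1-Lipschitz, so their errors converge by dominated convergence. We may thus assume that $\nabla h$ is Lipschitz and that the minimizer $w$ is unique and Lipschitz in $u$.

*Step 2: the boundary term.* Shift each $v^l$ by an independent uniform pixel. This preserves its error and makes it stationary on $\mathbb Z^2$. Let $w^l=(x^l,z^l)$ be the minimizer, and put $y_i^l=\nabla h(w^l_{i+Q_r})$. These fields are stationary and square-integrable. At every $j\in\mathbb Z^2$, optimality reads

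$$
(x_j^l-u_j^l,\,0)+\sum_{a\in Q_r}(y^l_{j-a})_a=0. \tag{8}
$$

For any two realizations, let $\Delta$ denote the difference between them, and define

$$
F=\sum_{i\in Q_s}\Big[\langle\Delta y_i,\Delta w_{i+Q_r}\rangle+(\Delta x_i-\Delta u_i)\Delta x_i\Big].
$$

Monotonicity of $\nabla h$ gives

$$
F\ge\tfrac12\|\Delta x\|_{Q_s}^2-\tfrac12\|\Delta u\|_{Q_s}^2. \tag{9}
$$

On the other hand, substituting (8) gives

$$
F=\sum_{a\in Q_r}\sum_{j\in\mathbb Z^2}\big(1_{a+Q_s}(j)-1_{Q_s}(j)\big)\,\langle(\Delta y_{j-a})_a,\Delta w_j\rangle. \tag{10}
$$

Only pixels $j$ in $Q_{s+r-1}\setminus\{r-1,\dots,s-1\}^2$ contribute, and there are at most $4rs$ of them. On these pixels put

$$
b_j^l=w_j^l,\qquad g_j^l=\sum_{a\in Q_r}\big(1_{a+Q_s}(j)-1_{Q_s}(j)\big)(y^l_{j-a})_a.
$$

Then $F=\langle b^1-b^2,g^1-g^2\rangle$, and each vector has at most $4crs$ coordinates.

If the two systems are independent, they are jointly stationary. The expected inner product in (10) then does not depend on $j$, so $\mathbb EF=0$. In other words,

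$$
\mathbb E\langle b^1,g^1\rangle+\mathbb E\langle b^2,g^2\rangle-\langle\mathbb Eb^1,\mathbb Eg^2\rangle-\langle\mathbb Eb^2,\mathbb Eg^1\rangle=0. \tag{11}
$$

*Step 3: resampling.* We now make the data close while retaining $\mathbb EF=0$. Put $U^l=v^l_{Q_s}$, and couple it with $V^l\sim\pi$ so that $\mathbb E\|U^l-V^l\|^2=s^2\delta_l^2$. Apply Lemma 1 to $\omega^l=(v^l,V^l)$ and to the vector

$$
\Big(b^l,\ g^l,\ \langle b^l,g^l\rangle,\ \|x^l-x^{*l}\|^2_{Q_s},\ \|U^l-V^l\|^2\Big). \tag{12}
$$

Here $d=2s^2$ and $m\le8crs+3$. Use the same $V'$ for both systems, and draw the two resampled systems independently given $V'$. All quantities below refer to this coupling.

The conditional means of (12) are the original means, so (11) gives $\mathbb E[F\mid V']=0$. Moreover, $F$ is integrable, because the new marginals are at most twice the old ones. By (9),

$$
\mathbb E\|\Delta x\|^2_{Q_s}\le\mathbb E\|\Delta u\|^2_{Q_s}.
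$$

The fourth entry of (12) still has mean $s^2\mathcal E_h(v^l)^2$. The triangle inequality in $L^2$ therefore yields

$$
s\,|\mathcal E_h(v^1)-\mathcal E_h(v^2)|\le\big(\mathbb E\|\Delta u\|_{Q_s}^2\big)^{1/2}+\big(\mathbb E\|\Delta x^*\|_{Q_s}^2\big)^{1/2}\le\sqrt2\,\big(\mathbb E\|U^1-U^2\|^2\big)^{1/2}.
$$

Passing from $U^1$ to $U^2$ through $V^1$, $V'$ and $V^2$ gives

$$
\big(\mathbb E\|U^1-U^2\|^2\big)^{1/2}\le s\delta_1+s\delta_2+C\kappa\sqrt{crs\log s}.
$$

Dividing by $s$ proves (7). ∎

**Remark 2.** Closeness of the two patch laws is not sufficient by itself. Let $h$ force $x$ to be constant, and take $u=x^*$. A constant image with a random sign has error $0$. An image equal to $1$ on half of a large torus and to $-1$ on the other half has almost the same patch law, but error $1$.

### 3.2 Change of Image Size and Consistency

Under Assumption 1, let $v^{(L)}$ be the crop of $v$ to $Q_L$, regarded as a pair on $\mathbb T_L$. Write $\mathcal E_L(h)=\mathcal E_h(v^{(L)})$ for the risk, and $\widehat{\mathcal E}_L(h)$ for the training error on one realization of $v^{(L)}$.

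**Theorem 2.** *Let Assumption 1 hold, and fix $c$ and $r$. The suprema below range over all potentials of type $(c,r)$.*

*(i) For every $(\kappa,\rho,\delta)$-approximation and all $M\ge L\ge4\rho+4cr$,*

$$
\sup_h|\mathcal E_L(h)-\mathcal E_M(h)|\le3\delta+C\kappa\sqrt{\frac{\rho+cr\log L}{L}}. \tag{13}
$$

*In particular, $\mathcal E_L(h)$ converges to a limit $\mathcal E_\infty(h)$, uniformly in $h$.*

*(ii) Almost surely,*

$$
\lim_{L\to\infty}\ \sup_h|\widehat{\mathcal E}_L(h)-\mathcal E_\infty(h)|=0.
$$

*Proof.* (i) Let $\tilde v^{(M)}$ be obtained by applying $G$ to the periodic extension of $\eta_{Q_M}$. It agrees with the field generated by $G$ on $\mathbb Z^2$, except on a fraction at most $4\rho/M$ of the pixels. At an exceptional pixel, the two values have the same law, so their mean squared distance is at most $8\kappa^2$ by (6). Since $\hat x_h$ is 1-Lipschitz,

$$
|\mathcal E_M(h)-\mathcal E_h(\tilde v^{(M)})|\le\sqrt2\,\Big(\delta+\kappa\sqrt{32\rho/M}\Big).
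$$

The same holds for $L$. Put $s=L-2\rho\ge L/2$. An $s\times s$ patch uses a square of latent variables of side $L$. Hence $\tilde v^{(L)}$ and $\tilde v^{(M)}$ have the same patch law $\pi_s$, which is $\kappa$-regular. Theorem 1 with $\delta_1=\delta_2=0$ gives (13). By Remark 1, the sequence $\mathcal E_L$ is uniformly Cauchy.

(ii) Fix an approximation and $s\ge2cr$. By the pointwise ergodic theorem for $\mathbb Z^2$, the empirical patch law of $v^{(L)}$ almost surely converges weakly to the law of $v_{Q_s}$. The patches that wrap around the torus do not matter, since their proportion is at most $2s/L$. The second moment of the empirical law is $s^2\|v^{(L)}\|^2/L^2$, which tends to $s^2\mathbb E\|v_0\|^2$. The convergence therefore holds in $W_2$.

The patch law of the random crop has the same limit. This limit is within distance $s\delta$ of the $\kappa$-regular patch law $\pi_s$ generated by $G$. Applying Theorem 1 to the realized crop and the random crop gives, almost surely,

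$$
\limsup_{L\to\infty}\ \sup_h|\widehat{\mathcal E}_L(h)-\mathcal E_L(h)|\le3\delta+C\kappa\sqrt{cr\log s/s}.
$$

Let $s\to\infty$, then let $\delta\to0$ along a sequence, and use (i). ∎

Consequently, on any nonempty class of potentials of a fixed type, minimizing the error on one growing image to vanishing tolerance attains the optimal risk of that class in the limit.

## 4 Rates for Parametrized Regularizers

### 4.1 Counting Reconstruction Maps

We now fix an architecture with learnable linear operators, as in [1]. The filters may have any support.

**Assumption 2.** The regularizer $R_\theta$ is obtained as in (3) from

$$
H_\theta(w)=\sum_{i\in\mathbb T_L}\sum_{j=1}^Jf_j\big((K_j(\theta)w)_i+\beta_j(\theta)\big). \tag{14}
$$

Each $K_j(\theta)$ is a circular convolution from $c$ channels to $k$ channels. The operators $K_j$ and the biases $\beta_j\in\mathbb R^k$ are affine in $\theta\in\mathbb R^p$. Each $f_j$ is proper, lower semicontinuous and convex, and the preimages of $\operatorname{epi}f_j$ under affine maps of $\mathbb R^{k+1}$ form a class of VC dimension at most $d_{\rm VC}$.

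The last condition holds, with some finite $d_{\rm VC}$, for all functions definable in an o-minimal structure [24, Chapter 5]. These include semialgebraic functions and the softplus. We call $\theta$ *admissible* if $\frac12\|x\|^2+H_\theta(w)$ has a finite infimum. In this section, $C$ may depend on $k$ and $d_{\rm VC}$, and on nothing else.

We use three classical results.

- *John's theorem.* A nonempty compact convex set $P\subset\mathbb R^l$ satisfies $q+T\mathbb B\subset P\subset q+lT\mathbb B$ for some point $q$ and some, possibly singular, matrix $T$.
- *The Sauer–Shelah lemma.* A class of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points.
- *Warren's bound* [25, 26]. A list of $m$ polynomials of degree at most $d\ge1$ in $l$ variables has at most $(Cmd)^l$ sign vectors in $\{-,0,+\}^m$.

Write $\operatorname{prox}_\theta=\operatorname{prox}_{R_\theta}$. By shift invariance, $\operatorname{prox}_\theta(0)$ is a constant image.

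**Lemma 2.** *Let Assumption 2 hold, and let $\tau>0$ and $\varepsilon\in(0,1)$. The admissible weights split into at most $(2cJN/\varepsilon)^{C(p+J)}$ classes such that, within a class, the maps $\operatorname{prox}_\theta-\operatorname{prox}_\theta(0)$ differ by at most $\varepsilon\tau$ on $\tau\mathbb B$.*

*Proof. Step 1: a compact set of configurations.* Fix $\theta$, put $x_0=\operatorname{prox}_\theta(0)$, and define

$$
\Phi(\xi)=\tau^{-2}\big[R_\theta(x_0+\tau\xi)-R_\theta(x_0)+\tau\langle x_0,\xi\rangle\big].
$$

Since $-x_0\in\partial R_\theta(x_0)$, we have $\Phi\ge\Phi(0)=0$. Also $\operatorname{prox}_\Phi(u)=(\operatorname{prox}_\theta(\tau u)-x_0)/\tau$. For $\|u\|\le1$ and $\xi=\operatorname{prox}_\Phi(u)$, the point $(\xi,\Phi(\xi))$ lies in the compact set

$$
Z=\{(\xi,e)\in\operatorname{epi}\Phi:\ \|\xi\|\le1,\ e\le1\}.
$$

A *configuration* is a pair $\omega=(w,t)$ with real numbers $t_{ij}$. Define the affine maps

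$$
q_{ij}(\omega)=\big((K_jw)_i+\beta_j,\ t_{ij}\big),\qquad o(\omega)=\Big(\frac{x-x_0}\tau,\ \frac{\sum_{i,j}t_{ij}-R_\theta(x_0)+\langle x_0,x-x_0\rangle}{\tau^2}\Big).
$$

Call $\omega$ feasible if $q_{ij}(\omega)\in\operatorname{epi}f_j$ for all $i,j$. The outputs $o(\omega)$ of feasible configurations form a dense subset of $\operatorname{epi}\Phi$.

Put $\varepsilon_0=\varepsilon^2/64$. Choose finitely many feasible configurations whose outputs have norm at most $2$ and approximate each point of $Z$ within $\varepsilon_0$. Let $\Omega$ be the convex hull of all their shifts. This set is compact and shift-invariant. Its elements are feasible and have outputs of norm at most $2$.

*Step 2: one rescaling for all pixels.* The set $P_j=q_{ij}(\Omega)$ does not depend on $i$. Let $q_j$ and $T_j$ be given by John's theorem for $P_j$, and choose $\omega_j\in\Omega$ with $q_{0j}(\omega_j)=q_j$.

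Let $\bar\omega$ be the average of all $NJ$ shifts of $\omega_1,\dots,\omega_J$. It is a constant configuration. The point $\bar q_j=q_{ij}(\bar\omega)$ is a convex combination of points of $P_j$ in which $q_j$ has weight $1/(NJ)$. With $S_j=T_j/(NJ)$ and $\lambda=2(k+1)NJ$, it follows that

$$
\bar q_j+S_j\mathbb B\ \subset\ P_j\ \subset\ \bar q_j+\lambda S_j\mathbb B. \tag{15}
$$

We describe $\theta$ by the point $\bar o=o(\bar\omega)$, the convex sets

$$
D_j=\{a\in\lambda\mathbb B:\ \bar q_j+S_ja\in\operatorname{epi}f_j\}\supset\mathbb B,
$$

and the linear subspace

$$
E=\big\{(o(\omega)-\bar o,\ a):\ q_{ij}(\omega)-\bar q_j=S_ja_{ij}\text{ for all }i,j\big\},
$$

where $\omega$ ranges over all configurations. These objects determine the set

$$
Y=\{\bar o+y:\ (y,a)\in E\text{ for some }a\text{ with all }a_{ij}\in D_j\}.
$$

By (15) and the definition of $D_j$,

$$
o(\Omega)\subset Y\subset\operatorname{epi}\Phi. \tag{16}
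$$

*Step 3: stability of the description.* Put $\lambda_1=4+\lambda\sqrt{NJ}$ and $\gamma=\varepsilon_0/(10\lambda_1)$. Suppose that the descriptions of $\theta$ and $\theta'$ are $\gamma$-close. We use the Euclidean distance for $\bar o$, the Hausdorff distance for $D_j$, and the operator norm for the orthogonal projection onto $E$.

Take $\bar o+y\in o(\Omega)$, with $(y,a)\in E$ and $a_{ij}\in D_j$. Then $\|y\|\le4$ and $\|(y,a)\|\le\lambda_1$. The projection $(y',a')$ of $(y,a)$ onto $E'$ is within $\gamma\lambda_1$ of $(y,a)$. Since $D_j'$ is convex and contains $\mathbb B$,

$$
a'_{ij}\in D_j'+2\gamma\lambda_1\mathbb B\subset(1+2\gamma\lambda_1)D_j'.
$$

Thus $\bar o'+y'/(1+2\gamma\lambda_1)$ belongs to $Y'$. Its distance from $\bar o+y$ is at most $10\gamma\lambda_1=\varepsilon_0$. By (16), every point of $Z$ is within $2\varepsilon_0$ of $\operatorname{epi}\Phi'$. The same holds with $\theta$ and $\theta'$ exchanged.

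Fix $\|u\|\le1$, and let $\xi,\xi'$ be the two proximal points. The function $(\zeta,e)\mapsto\frac12\|\zeta-u\|^2+e$ is 4-Lipschitz for $\|\zeta\|\le2$. Its minima over the two epigraphs therefore differ by at most $8\varepsilon_0$. A point of $\operatorname{epi}\Phi'$ within $2\varepsilon_0$ of $(\xi,\Phi(\xi))$ is consequently $16\varepsilon_0$-optimal. Strong convexity gives

$$
\|\xi-\xi'\|\le2\varepsilon_0+\sqrt{32\varepsilon_0}\le\varepsilon.
$$

*Step 4: counting descriptions.* The point $\bar o$ consists of a constant image and a scalar. It lies in a fixed two-dimensional disc of radius 2, so $(C/\gamma)^2$ classes suffice for it.

For $D_j$, take a grid in $\mathbb R^{k+1}$ with covering radius $\gamma_1=\gamma/(2\lambda)$. If $a\in D_j$, then $(1-\gamma_1)a+\gamma_1\mathbb B\subset D_j$. Hence $D_j$ contains a grid point within $\gamma$ of $a$. Two such sets with the same grid points are therefore $\gamma$-close. By the Sauer–Shelah lemma, $(C\lambda/\gamma)^{CJ}$ classes suffice for $(D_1,\dots,D_J)$.

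Finally, $E=X_2(\ker X_1)$ for matrices $X_1,X_2$ with at most $n_0=CcJN$ rows and columns. Their entries are affine in $\theta$, the entries of the $S_j$, and the gray value of $x_0$. These are $p+J(k+1)^2+1$ variables. The projection onto $E$ is the iterated limit

$$
\lim_{t_2\to\infty}\lim_{t_1\to\infty}\Big[I-\big(I+t_2^2X_2(I+t_1^2X_1^\top X_1)^{-1}X_2^\top\big)^{-1}\Big].
$$

For each $\theta$, choose $t_1,t_2$ so that the bracketed matrix is within $\gamma/3$ of this limit. Its entries lie in $[-1,1]$. By Cramer's rule, they are rational functions of the variables and of $t_1,t_2$, with degrees at most $Cn_0^2$ and positive denominators.

Compare each entry with all multiples of $\gamma/(3n_0)$ in $[-1,1]$. If two matrices give the same outcomes, the corresponding projections are $\gamma$-close. By Warren's bound, there are at most $(Cn_0/\gamma)^{C(p+J)}$ outcomes. Multiplying the three counts proves the lemma. ∎

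We return to the general problem (1). From now on,

$$
\|A\|\le1,\qquad0\le\mu\le1,\qquad A^*A+\mu I\succeq\mu_gI\quad\text{with }0<\mu_g\le1. \tag{17}
$$

The operator $A$ need not commute with shifts. Let $\Lambda(\theta)$ be the Lipschitz constant of $u\mapsto\hat x_\theta(u)$. Monotonicity gives $\|A\Delta x\|^2+\mu\|\Delta x\|^2\le\langle\Delta u,A\Delta x\rangle$, and hence $\Lambda(\theta)\le\mu_g^{-1/2}$. For denoising, $\mu_g=1$.

**Theorem 3.** *Let Assumption 2 and (17) hold, and let $\tau>0$ and $\varepsilon\in(0,1)$. The admissible weights with $\|\hat x_\theta(0)\|\le\tau$ split into at most*

$$
\Big(\frac{2cJN}{\varepsilon\mu_g}\Big)^{C(p+J)}
$$

*classes such that, within a class, the maps $\hat x_\theta$ differ by at most $\varepsilon\tau$ on $\tau\mathbb B$.*

*Proof.* Put $X=A^*A+\mu I$, so that $\|X-I\|\le1$. Let $\|u\|\le\tau$ and $x=\hat x_\theta(u)$. Then $x=\operatorname{prox}_\theta(y)$ for $y=x-Xx+A^*u$. With $\tau_1=3\tau/\mu_g$, we have $\|x\|,\|y\|\le\tau_1$, and hence $\|\operatorname{prox}_\theta(0)\|\le2\tau_1$.

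Apply Lemma 2 with radius $\tau_1$ and accuracy $\varepsilon\mu_g^2/12$. Refine the classes so that the constant images $\operatorname{prox}_\theta(0)$ agree within $\varepsilon\tau\mu_g/4$. The number of classes is as claimed.

For $\theta'$ in the class of $\theta$, the point $x'=\operatorname{prox}_{\theta'}(y)$ satisfies $\|x'-x\|\le\varepsilon\tau\mu_g/2$. The objective (1) for $\theta'$ has at $x'$ the subgradient

$$
Xx'-A^*u+y-x'=(X-I)(x'-x).
$$

By strong convexity, $\|x'-\hat x_{\theta'}(u)\|\le\varepsilon\tau/2$. The triangle inequality completes the proof. ∎

### 4.2 Generalization Bounds

Let the training pairs be $n$ independent copies of $v=(x^*,u)$. Let $\mathcal E(\theta)$ be the risk (4) of $\hat x_\theta$, and let $\widehat{\mathcal E}(\theta)$ be the training error (2).

**Theorem 4.** *Let Assumption 2 and (17) hold. Suppose that $v$ has a $\kappa$-regular law and that $\mathbb E\|v\|^2\le NB^2$, where $B\ge\kappa>0$. For $\alpha\in(0,1)$, put*

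$$
\Gamma=\frac{2cJnNB}{\kappa\mu_g\alpha}.
$$

*With probability at least $1-\alpha$, every admissible $\theta$ with $\min\{\widehat{\mathcal E}(\theta),\mathcal E(\theta)\}\le B$ satisfies*

$$
|\widehat{\mathcal E}(\theta)-\mathcal E(\theta)|\le C\kappa\,(1+\Lambda(\theta))\sqrt{\frac{(p+J)\log\Gamma}{nN}}. \tag{18}
$$

*Proof.* Put $\tau=2\kappa\Gamma$. By Markov's inequality, $\sum_l\|v_l\|^2\le2nNB^2/\alpha$ with probability at least $1-\alpha/2$. On this event, all $u_l$ lie in $\tau\mathbb B$. Moreover,

$$
\|\hat x_\theta(0)\|\le\|\hat x_\theta(u)-x^*\|+2\mu_g^{-1/2}\|v\|.
$$

Taking the root mean square over the sample or the population shows that every $\theta$ in the statement satisfies $\|\hat x_\theta(0)\|\le\tau$.

Apply Theorem 3 with $\varepsilon=1/(2\Gamma\sqrt n)$. The resulting partition does not depend on the sample. Projecting $u$ onto $\tau\mathbb B$ shows that two weights in one class satisfy, for all $u$,

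$$
\|\hat x_\theta(u)-\hat x_{\theta'}(u)\|\le\kappa/\sqrt n+2\mu_g^{-1/2}(\|u\|-\tau)_+.
$$

Since $\mathbb E\|u\|\le\kappa\Gamma$, (6) gives $\mathbb E(\|u\|-\tau)_+^2\le2\kappa^2e^{-\Gamma^2/2}$. As $\Gamma\ge n/\mu_g$, both $\mathcal E$ and $\widehat{\mathcal E}$ vary by at most $C\kappa/\sqrt{nN}$ within a class.

In each class, fix a representative $\theta'$ for which $1+\Lambda(\theta')$ is at most twice its infimum over the class. The function $\sqrt{nN}\,\widehat{\mathcal E}(\theta')$ is $(1+\Lambda(\theta'))$-Lipschitz in the sample, whose law is $\kappa$-regular. Its second moment is $nN\mathcal E(\theta')^2$. The two parts of (6) give

$$
\mathbb P\Big(|\widehat{\mathcal E}(\theta')-\mathcal E(\theta')|>\frac{\kappa(1+\Lambda(\theta'))(1+t)}{\sqrt{nN}}\Big)\le2e^{-t^2/2}.
$$

There are at most $\Gamma^{C(p+J)}$ representatives. A union bound with $t=C\sqrt{(p+J)\log\Gamma}$ proves (18). ∎

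Combining the two arguments gives a guarantee for all larger image sizes.

**Corollary 1.** *Consider denoising under Assumptions 1 and 2. Suppose that $v$ has a $(\kappa,\rho,0)$-approximation and that $\mathbb E\|v_0\|^2\le B^2$, where $B\ge\kappa>0$. Let $\Theta$ be a set of admissible weights whose regularizers are generated by potentials of type $(c_0,r)$. Train on $n\ge1$ independent crops of side $L\ge4\rho+4c_0r$, and put*

$$
\epsilon_*=C\kappa\left(\sqrt{\frac{(p+J)\log\Gamma}{nL^2}}+\sqrt{\frac{\rho+c_0r\log L}{L}}\right).
$$

*With probability at least $1-\alpha$, every $\hat\theta\in\Theta$ with $\widehat{\mathcal E}(\hat\theta)\le B$ satisfies, for all $L\le M\le\infty$,*

$$
|\mathcal E_M(\hat\theta)-\widehat{\mathcal E}(\hat\theta)|\le\epsilon_*,\qquad \mathcal E_M(\hat\theta)-\inf_\Theta\mathcal E_M\le\widehat{\mathcal E}(\hat\theta)-\inf_\Theta\widehat{\mathcal E}+2\epsilon_*.
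$$

*Proof.* The crops have a $\kappa$-regular law, so (13) and (18) give the first inequality. For the second, fix $\theta\in\Theta$. If $\mathcal E_L(\theta)\le B$, the same bounds give $\inf_\Theta\widehat{\mathcal E}\le\mathcal E_M(\theta)+\epsilon_*$. If $\mathcal E_L(\theta)>B$, this follows from (13) and $\inf_\Theta\widehat{\mathcal E}\le B$. Combine this with the first inequality and take the infimum over $\theta$. ∎

**Remark 3.** The bounds are uniform in the weights, so they cover the output of any upper-level method, including that of [1]. If the lower-level solutions are accurate to $\epsilon^x$ in the Euclidean norm, the computed training error differs from $\widehat{\mathcal E}$ by at most $\epsilon^x/L$.

## 5 Examples and Counterexamples

### 5.1 Learned Total Variation and ICNN Regularizers

We consider the two models of [1], with circular convolutions.

The learned TV is $\min\{\|q\|_Z:K^*q=Dx\}$, where $D$ is the discrete gradient and $\|q\|_Z$ is a sum of Euclidean norms on $\mathbb R^2$. With eight filters, it has the form (14) with $c=17$, $J=9$ and $k=2$. Eight of the $f_j$ are norms, and the last is the indicator of $\{0\}$. Every $K$ is admissible, including filters whose symbols vanish. Theorem 2 and Corollary 1 therefore apply without smoothing the norm or normalizing the filters.

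The two-layer ICNN has $p=2000$. Its epigraphical form satisfies Assumption 2 with $c=17$, $J=20$ and $k=2$. Eliminating the hidden layer gives a potential of type $(1,9)$. More generally, a convolutional ICNN whose output is summed over the pixels has type $(1,r)$, where $r$ is its receptive field, regardless of width and depth. For tomography, Theorem 4 applies with the factor $1+\Lambda(\theta)$. Apart from this factor, $\mu$ enters only through a logarithm.

### 5.2 Sharpness of the Rates

**Proposition 1.** *For denoising with Gaussian data, the orders $\sqrt{r/L}$ in (13) and $\sqrt{p/(nN)}$ in (18) cannot be improved.*

*Proof.* Let $x^*=0$, and let $u$ be standard white noise. For $r\ge2$, impose $x_{i+(r-1,0)}=x_i$, which is a potential of type $(1,r)$. If $r-1$ divides $L$, the denoiser projects onto a subspace of dimension $(r-1)L$. Hence $\mathcal E_L=\sqrt{(r-1)/L}$, whereas $\mathcal E_\infty=0$.

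For the second claim, let $x^*$ and $u-x^*$ be independent standard Gaussian images, and let $p$ divide $L$. Impose $K(\theta)x=0$, where the filter has $p$ taps at spacing $L/p$ along the first axis. The denoiser is the orthogonal projection onto $\ker K(\theta)$, so $\mathcal E(\theta)=1$ for every $\theta$.

Group the frequencies by the residue of their first coordinate modulo $p$, up to sign. This gives at least $p/2$ orthogonal real subspaces, each of dimension at least $N/p$. Any sum of them is the kernel of some $K(\theta)$.

Training can thus keep or discard each subspace separately. Its contribution to $nN\widehat{\mathcal E}^2$ is then the smaller of two independent $\chi^2$ variables with $d\ge nN/p$ degrees of freedom. This minimum has mean at most $d-\sqrt d/C$. Summing and applying Jensen's inequality gives

$$
\mathbb E\sup_\theta\big(\mathcal E(\theta)-\widehat{\mathcal E}(\theta)\big)\ge\frac1C\sqrt{\frac p{nN}}.\qquad∎
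$$

### 5.3 Memorization without Convexity or Periodicity

Convexity is needed in Theorem 2. Let $x^*$ and the noise be independent standard Gaussian images, and let $h$ be the indicator of the finite set of $2\times2$ patches of $x^*$. The pixel values are distinct, so the only feasible images are the $N$ shifts of $x^*$. With probability tending to one, the shift closest to $u$ is $x^*$ itself, and the training error is zero. A fresh image is nearly orthogonal to all these shifts, so the risk at the same size tends to $\sqrt2$.

The boundary condition matters even when the problem is convex. By *zero padding* we mean that $w$ is extended by zero outside $Q_L$, and that (14) is summed over $i\in Q_L$. The next construction uses a Cantor-set encoding, as in [27].

**Theorem 5.** *There is a fixed architecture of the form (14), with zero padding, $3\times3$ filters, $c=6$, $J=4$, $p=2$ and convex semialgebraic $f_j$, that has the following property. For every $L$ and every $\bar x\in\{0,1\}^{Q_L}$, there is $\theta\in[0,1]^2$ such that $R_\theta$ is the indicator of $\{\bar x\}$.*

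*Proof.* Put $\iota(s)=(s,s^2)$. For a continuous semialgebraic map $\phi$ on a compact semialgebraic set $X\subset\mathbb R^l$, consider

$$
\operatorname{conv}\{(\iota(s_1),\dots,\iota(s_l),\phi(s)):s\in X\}. \tag{19}
$$

This set is compact, convex and semialgebraic. If one of its points begins with $\iota(s_1),\dots,\iota(s_l)$, then it ends with $\phi(s)$, because a convex combination with zero variance is trivial. A convex constraint can therefore enforce the rule $\phi$, provided that its inputs are already known to lie on the parabola.

Let $\Sigma=[0,\frac13]\cup[\frac23,1]$. Define $\operatorname{bit}(s)$ to be $0$ on the first interval and $1$ on the second, and put $T(s)=3s-2\operatorname{bit}(s)$. We use scalar channels $x$ and $o$, and two pairs of channels that will hold $\iota(s_i)$ and $\iota(t_i)$. The weights are biases $\theta=\iota(\vartheta)$. The four units impose the following rules at each pixel.

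1. $o_i=1$.
2. $s_i=T(s_{\rm left})$ if $o_{\rm left}=1$; $s_i=T(t_{\rm up})$ if $o_{\rm left}=0$ and $o_{\rm up}=1$; and $s_i=\vartheta$ otherwise.
3. $t_i=t_{\rm right}$ if $o_{\rm right}=1$, and $t_i=s_i$ otherwise.
4. $x_i=\operatorname{bit}(s_i)$.

Rules 2–4 are indicators of sets (19), with flags in $\{0,1\}$ and all other inputs in $\Sigma$. In rules 2 and 3, the output is the lifted value $\iota(s_i)$ or $\iota(t_i)$. A flag enters linearly, since $\iota(o)=(o,o)$. The padded values $(0,0)=\iota(0)$ lie on the parabola.

Number the pixels row by row, and take $\vartheta=\sum_{l=1}^N2\bar x_l3^{-l}$. In each row, rule 2 determines the $s_i$ from left to right. Rule 3 then copies the last value from right to left, making it available to the next row. At each stage, all inputs are already known to lie on the parabola.

Hence there is exactly one feasible field. Its state at pixel $l$ is $T^{l-1}(\vartheta)\in\Sigma$, whose bit is $\bar x_l$. ∎

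For instance, let the pixels of $x^*$ be independent and uniform on $[0,1]$, and add white Gaussian noise. This model satisfies the hypotheses of Theorems 2 and 4. Storing the rounded training image gives a squared training error tending to $1/12$, while the squared risk is $1/3$. The generalization gap therefore does not vanish under zero padding.

## 6 Conclusions

For denoising with circular convolutions, convexity together with a fixed receptive field and number of channels prevents overfitting on one large image drawn from a square-integrable factor of an i.i.d. field. For fixed architectures and regular image laws, we obtained rates in the number of pixels and in the image size that are sharp up to logarithms. None of these statements requires smoothness, bounded weights or a constraint qualification.

Several questions remain open. We have not obtained a polynomial rate for the full class of potentials, and our constants are not explicit. For ill-posed problems, the single-image bound contains the Lipschitz constant of the learned reconstruction, which may be large. The theorems also do not assert that gradient-based training finds a global minimizer. Finally, Theorem 5 uses auxiliary variables that are coupled across pixels, and it would be useful to know which architectures generalize under zero padding or Neumann boundary conditions.
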